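# Greedy Quantization of Weights That Depend on the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy path-following quantization (GPFQ), introduced by Lybrand and Saab, replaces a neuron $w\in\mathbb R^N$ by a vector $q$ over a finite alphabet so that $Xq\approx Xw$ on $m$ data points. Its error bounds for random data assume that $w$ is independent of $X$, although the algorithm is often run on the data that produced $w$. We determine its worst-case error over all weights. For standard Gaussian data, an alphabet of step $\delta$ spanning $[-1,1]$, and weights with $\|w\|_\infty\le 1-\eta$, where $0\le\eta\le1/2$, this error has order
$$\delta m\,\min\big\{(N/m)^{1/3},\ \max\{1,\sqrt{\delta/\eta}\}\big\}.$$
So a fraction of a step of headroom makes the error independent of the width, while without headroom it grows like $N^{1/3}$. The lower bound holds for every quantizer that reads the weights in order, including OPTQ, even if it knows all of the data in advance. GPFQ is therefore minimax optimal in this class up to a constant. We also show that a neuron trained with weight decay and clipping attains the $N^{1/3}$ rate, and we prove a uniform bound for the hidden-layer form of the algorithm.

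**Keywords:** quantization, neural networks, uniform guarantees, error feedback, discrepancy theory

## 1. Introduction

Post-training quantization compresses a trained network by replacing its weights with letters from a small alphabet. A batch of data guides the choice of letters, and the obvious place to find this batch is the training set. The weights being quantized are then functions of the data used to quantize them.

Lybrand and Saab (2021) introduced GPFQ and proved that it is stable on Gaussian data. Their theorem has two hypotheses that look technical. The weights must be independent of the data, and each weight must lie at distance more than $\varepsilon$ from the alphabet. They present the first as a simplification and attribute the second to their method of proof. Zhang, Zhou and Saab (2023) later removed the second. The first has remained, although the MNIST and CIFAR10 experiments in the original paper calibrate on training data.

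We ask whether one draw of the data serves all weight vectors at once. It turns out that either hypothesis can be dropped, but not both. What matters is the *headroom*, meaning the distance from the weights to the two extreme letters.

### 1.1 Contributions

- Theorem 2 bounds the error of GPFQ simultaneously for all weights with a given headroom, with no logarithmic factors. Under the separation hypothesis of Lybrand and Saab, it removes their independence hypothesis and improves their bound from order $m\log(N)/\varepsilon$ to order $m/\sqrt\varepsilon$.
- Theorem 3 gives a matching lower bound for every sequential quantizer. This determines the minimax error up to a universal constant, jointly in the width, the sample size, the step size and the headroom.
- Theorem 5 shows that the worst rate of GPFQ occurs for an explicit trained neuron, even when the coordinates are shuffled.
- Theorem 6 gives a uniform, width-independent bound for the hidden-layer recursion with independent features. It allows discrete features and errors inherited from earlier layers.

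## 2. Notation

The letters $C,c$ denote positive universal constants that may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, $a_+=\max\{a,0\}$, and $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean. For $x\ne0$, $P_x=I-xx^T/\|x\|^2$ is the projection onto $x^\perp$.

The data matrix $X\in\mathbb R^{m\times N}$ has columns $X_t$, and $N\ge m$ throughout. We call $X$ *Gaussian* if its columns are independent $\mathcal N(0,\sigma^2I_m)$ vectors. The alphabet is
$$\mathcal A=\{1-j\delta:\ j=0,\dots,M-1\},\qquad \delta=\frac{2}{M-1},\quad M\ge2 .$$
The ternary alphabet has $\delta=1$. The map $\mathcal Q$ rounds to the nearest letter, with ties rounded up. For a headroom $\eta\in[0,1]$, put
$$W_\eta=\{w\in\mathbb R^N:\|w\|_\infty\le1-\eta\},\qquad 
\kappa=\min\Big\{(N/m)^{1/3},\ \max\{1,\sqrt{\delta/\eta}\}\Big\},$$
where $\delta/0=\infty$.

## 3. Background

For Gaussian $X$ and an independent $w$ that is $\varepsilon$-separated from the ternary alphabet, Lybrand and Saab (2021) obtain $\|Xw-Xq\|\lesssim\sigma m\log(N)/\varepsilon$ with high probability. Zhang, Zhou and Saab (2023) obtain $\sigma\delta m\sqrt{\log N}$ for each fixed $w\in W_0$, and they treat other distributions as well. Both proofs need the accumulated error to be independent of the next column. This fails once a weight depends on later columns. The deterministic bound on the increments in those papers survives, but it gives only $\frac\delta2\|X\|_F$, which has order $\sigma\delta\sqrt{mN}$.

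Dependence has been accommodated by changing the algorithm. J. Zhang and Saab (2023) and H. Zhang and Saab (2024) use stochastic rounding. Their bounds carry logarithmic factors and hold with high probability over the rounding noise for each fixed pair $(X,w)$. Maly and Saab (2023) first move all of $w$ along the kernel of $X$ and then round. On Gaussian data this gives error $O(\sigma\delta m\sqrt{\log N})$ on all of $W_0$. Their basic algorithm costs $O(m^3N)$ operations per neuron, compared with $O(mN)$ for GPFQ.

For OPTQ (Frantar et al., 2023), Zhang, Zhang, Colbert and Saab (2025) prove deterministic bounds with an unbounded alphabet and estimate how large an alphabet avoids clipping. Clipping is known to matter. Chee et al. (2023) construct an input on which it hurts OPTQ, and Keung et al. (2026) discuss saturation in general error-feedback schemes. For bandlimited signals, Krahmer and Ward (2012) prove that accuracy must deteriorate as the amplitude approaches the range of the alphabet. Saab, Zhang and Zhang (2026) give lower bounds on the best approximation from a quantized class. Our lower bound has a different source. A good $q$ exists by the theorem of Maly and Saab, but it cannot be found sequentially.

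Several ingredients of our proofs have precedents. Products of the projections $P_{X_t}$ appear in the analysis of J. Zhang and Saab (2023). The induction in Theorem 11 is a branching version of Kingman's (1970) tail bound for waiting times in a queue. Columns nearly orthogonal to the current error drive both the adversarial example of Lybrand and Saab and a lower bound of Bansal et al. (2020) for online vector balancing. To our knowledge, neither the uniform error of GPFQ nor the minimax error of sequential quantization on Gaussian data has been determined before.

## 4. Algorithm and Intuition

Starting from $u_0=0$, GPFQ quantizes a first-layer neuron by
$$q_t=\mathcal Q(w_t+y_t),\qquad y_t=\frac{\langle X_t,u_{t-1}\rangle}{\|X_t\|^2},\qquad u_t=u_{t-1}+(w_t-q_t)X_t. \tag{1}$$
Thus $u_N=Xw-Xq$. The letter $q_t$ minimizes $\|u_t\|$, because for scalars $w,p$ and $y=\langle x,u\rangle/\|x\|^2$,
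$$\|u+(w-p)x\|^2-\|u\|^2=\|x\|^2\big((w+y-p)^2-y^2\big). \tag{2}$$
In a hidden layer, let $Y$ and $\widetilde Y$ be the features produced by the original network and by the partly quantized one. The recursion is
$$q_t=\operatorname*{arg\,min}_{p\in\mathcal A}\|u_{t-1}+w_tY_t-p\widetilde Y_t\|,\qquad u_t=u_{t-1}+w_tY_t-q_t\widetilde Y_t, \tag{3}$$
with ties resolved upward. Here $u_N=Yw-\widetilde Yq$, and the case $Y=\widetilde Y=X$ is (1).

We call a map $w\mapsto q(w)\in\mathcal A^N$ *sequential* if $q_t$ depends on $w$ only through $w_1,\dots,w_t$. It may depend on all of $X$ in any way. Examples are plain rounding, GPFQ, OPTQ in a fixed order with clipping, $\Sigma\Delta$ schemes of any order, and their stochastic versions once the seed is fixed.

The following heuristic explains $\kappa$. Take $\sigma=1$ and suppose $\|u_{t-1}\|=\delta ms$ with $s$ large, so that $y_t$ has size about $\delta s$. With probability about $1/s$ we have $|y_t|\le\delta/4$. A weight that puts $w_t+y_t$ midway between two letters then raises $\|u\|^2$ by about $\delta^2m$. At the other steps, the weight $(1-\eta)\operatorname{sign}(y_t)$ limits the decrease to about $\eta\delta ms$. This suggests
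$$\frac{d(s^2)}{dt}\approx\frac1m\Big(\frac1s-\frac{\eta s}{\delta}\Big),$$
so $s$ grows like $(t/m)^{1/3}$ until it reaches $\sqrt{\delta/\eta}$.

This calculation ignores foresight. Data-dependent weights can steer $u_t$ to be nearly orthogonal to many future columns, and a quantizer that knows $X$ can steer it away from them. For the upper bound we therefore follow the set of *all* states reachable at time $t$. That set depends only on $X_1,\dots,X_t$, and the next lemma controls its support function.

**Lemma 1.** *Let $u,v,x\in\mathbb R^m$ with $x\ne0$, and let $w\in\mathbb R$ satisfy $|w|\le1-\eta$. Put $y=\langle x,u\rangle/\|x\|^2$, $q=\mathcal Q(w+y)$ and $u^+=u+(w-q)x$. Then*
$$\langle v,u^+\rangle\le\max\Big\{\langle P_xv,u\rangle+\frac\delta2|\langle v,x\rangle|,\ \ \langle v,u\rangle-\eta|\langle v,x\rangle|\Big\}.$$

*Proof.* Let $z=\langle v,x\rangle$ and suppose $z\ge0$. If $q=1$, then $(w-q)z\le-\eta z$, which gives the second bound. If $q<1$, then $q+\delta$ is a letter, so $w+y-q\le\delta/2$. Hence
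$$\langle v,u^+\rangle\le\langle v,u\rangle-yz+\frac{\delta z}2=\langle P_xv,u\rangle+\frac{\delta z}2 .$$
For $z<0$, distinguish $q=-1$ from $q>-1$ in the same way. ∎

A continuum of possible weights has thus been reduced to two alternatives for the test vector $v$: it is projected or it is left alone.

## 5. Main Results

We measure absolute errors, since a data-dependent $w$ may have $Xw=0$. The technical parts of the proofs are in Sections 7 and 8.

**Theorem 2.** *Let $X$ be Gaussian, let $\eta\in[0,1]$, and let $q=q(w)$ be given by (1). For every $s\ge32\kappa$,*
$$\mathbb P\Big(\sup_{w\in W_\eta}\|Xw-Xq\|>4\sigma\delta ms\Big)\le e^{-ms^2/8}.$$
*The same bound holds with $u_t$ in place of $Xw-Xq$, for each $t\in[N]$.*

*Proof.* Fix a unit vector $v$ and split $X_t$ into its components along $v$ and $v^\perp$. With $g\sim\mathcal N(0,1)$ and $r>0$,
$$\mathbb E\Big[e^{\|X_t\|^2/(4\sigma^2m)}\mathbf 1_{|\langle X_t,v\rangle|\le\sigma r}\Big]
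=\Big(1-\frac1{2m}\Big)^{-\frac{m-1}2}\,\mathbb E\big[e^{g^2/(4m)}\mathbf 1_{|g|\le r}\big]\le\sqrt2\cdot\frac{2r}{\sqrt{2\pi}}\le2r .$$
Now apply Corollary 12 with $K=2$. ∎

No sequential method improves on this by more than a constant factor.

**Theorem 3.** *Let $X$ be Gaussian, $m\ge3$ and $\eta\in[0,1/2]$. With probability at least $1-2e^{-cm\kappa^2}$, every sequential quantizer satisfies*
$$\sup_{w\in W_\eta}\|Xw-Xq(w)\|\ge c\,\sigma\delta m\kappa .$$

**Remark 4.** The two theorems give the following orders, both for the worst-case error of GPFQ and for the minimax error of sequential quantizers.

| Headroom $\eta\le1/2$ | Worst-case error |
|---|---|
| $\eta\ge\delta$ | $\sigma\delta m$ |
| $\delta(m/N)^{2/3}\le\eta\le\delta$ | $\sigma\delta m\sqrt{\delta/\eta}$ |
| $\eta\le\delta(m/N)^{2/3}$ | $\sigma\delta\, m^{2/3}N^{1/3}$ |

The separation hypothesis of Lybrand and Saab implies $w\in W_\varepsilon$, so it suffices without independence. If both hypotheses are dropped, the last row shows that their bound $\sigma m\log N$ fails when $N\gg m\log^3N$. Matching the extreme letters to the largest weight corresponds to $\eta=0$, whereas $\eta=\delta/4$ already gives $\kappa\le2$. The last row also gives a polynomial gap between all sequential quantizers and the method of Maly and Saab.

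The weights in Theorem 3 are tailored to the quantizer. For GPFQ, a simple training rule is just as bad. Given a unit vector $v\in\mathbb R^m$ of normalized labels, consider the linear loss with weight decay, with the weights clipped to $[-1,1]$ as in Courbariaux et al. (2015):
$$w=\operatorname*{arg\,min}_{w'\in[-1,1]^N}\Big\{-\langle v,Xw'\rangle+\frac{\sigma\tau}2\|w'\|^2\Big\},\quad\text{that is,}\quad w_t=\operatorname{clip}\Big(\frac{\langle X_t,v\rangle}{\sigma\tau}\Big). \tag{4}$$
Here $\operatorname{clip}$ is the projection onto $[-1,1]$.

**Theorem 5.** *There are universal constants $\tau_0,c,m_0>0$ with the following property. Let $X$ be Gaussian with $m\ge m_0$, let $\mathcal A=\{-1,0,1\}$, and fix a unit vector $v$. If $w$ is given by (4) with $\tau=\tau_0(m/N)^{1/3}$, then with probability at least $c$ the output of (1) satisfies*
$$\|Xw-Xq\|\ge c\,\sigma m^{2/3}N^{1/3}.$$

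The pairs $(X_t,w_t)$ in (4) are i.i.d., so an independent shuffle of the coordinates does not help. The theorem concerns absolute error only, since this neuron also has a large output, of order $\sigma N$.

Our last result treats (3) and does not require the features to have a density.

**Theorem 6.** *Let $\gamma,\eta\in(0,1]$. Suppose the pairs $(Y_t,\widetilde Y_t)$ are independent, $\|Y_t\|,\|\widetilde Y_t\|\le\sigma\sqrt m$, and for every $t$ and every unit vector $v$,*
$$\mathbb P\big(|\langle\widetilde Y_t,v\rangle|\ge\gamma\sigma\big)\ge\gamma,\qquad 
\mathbb E\exp\Big(\frac{2|\langle Y_t-\widetilde Y_t,v\rangle|}{\sigma\eta}\Big)\le1+\frac{\gamma^2}4 .$$
*Then, with probability at least $1-e^{-m/\eta^2}$, the output of (3) satisfies*
$$\sup_{w\in W_\eta}\|Yw-\widetilde Yq\|\le C_\gamma\,\frac{\sigma m}{\eta},$$
*where $C_\gamma$ depends only on $\gamma$.*

**Remark 7.** With $Y=\widetilde Y$, the theorem covers symmetric Bernoulli data, by the Paley–Zygmund inequality. In a second layer, the pairs are conditionally independent given $X$ whenever the first-layer neurons are. The last hypothesis asks that the inherited error be small compared with the headroom. For i.i.d. pairs with nonzero inherited error and $\eta<1$, leaving the layer unquantized gives a worst-case error $\sup_w\|(Y-\widetilde Y)w\|$ that grows linearly in $N$. Quantizing the layer keeps the error bounded. This is a rigorous instance of the error correction that Lybrand and Saab observed in their experiments.

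## 6. Future Work

We have not tried to optimize the constants, and we do not know whether the worst-case error divided by $\sigma\delta m^{2/3}N^{1/3}$ has a limit when $\eta=0$. Theorem 3 extends to orders chosen from the column norms (Remark 14). It does not cover orders that use the directions of the columns, and these might improve the exponent. We do not know the sharp dependence on $\eta$ for Bernoulli data. Finally, all of our upper bounds use independence across columns, so features learned jointly from the same data will need another argument.

## 7. Proofs: Supporting Lemmata

We record two standard facts and then define the adversary used in Theorem 3.

**Lemma 8** (Vershynin, 2018, Chapter 4). *There is a set $\mathcal V$ of at most $5^m$ unit vectors such that $\|u\|\le2\max_{v\in\mathcal V}\langle v,u\rangle$ for all $u\in\mathbb R^m$.*

**Lemma 9** (Davidson and Szarek, 2001). *Let $G$ be an $m\times n$ matrix with independent standard normal entries, and let $r>0$. Its operator norm exceeds $\sqrt m+\sqrt n+r$ with probability at most $e^{-r^2/2}$. If $n\le m$, its smallest singular value is below $\sqrt m-\sqrt n-r$ with probability at most $e^{-r^2/2}$.*

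Let $\mathcal I=[-\delta/4,\delta/4]$ and define $f:\mathbb R\to[-1,1]$ by
$$f(y)=\begin{cases}1-\delta/2-y,& y\in \mathcal I,\\ \operatorname{sign}(y),& y\notin \mathcal I.\end{cases}$$
Given a starting point $U_0$, nonzero vectors $x_1,\dots,x_n$ and a word $p\in\mathcal A^n$, set
$$U_t=U_{t-1}+\big(f(y_t)-p_t\big)x_t,\qquad y_t=\frac{\langle x_t,U_{t-1}\rangle}{\|x_t\|^2}. \tag{5}$$

**Lemma 10.** *We have $\|U_t\|^2-\|U_{t-1}\|^2=\delta^2\|x_t\|^2D(y_t,p_t)$, where for $j=0,\dots,M-1$,*
$$D(y,1-j\delta)\ge\tfrac34\big(j-\tfrac12\big)^2\quad(y\in \mathcal I),\qquad 
D\big(y,\operatorname{sign}(y)(1-j\delta)\big)=j^2+\frac{2j|y|}{\delta}\quad(y\notin \mathcal I).$$
*In particular, $\|U_t\|$ is nondecreasing for every word.*

*Proof.* By (2), $\delta^2D(y,p)=(f(y)+y-p)^2-y^2$. For $y\in \mathcal I$ and $p=1-j\delta$, this is $(j-\frac12)^2\delta^2-y^2$, and $y^2\le\frac14(j-\frac12)^2\delta^2$. For $y\notin \mathcal I$ and $p=\operatorname{sign}(y)(1-j\delta)$, it is $(j\delta+|y|)^2-y^2$. ∎

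## 8. Proofs: Core Lemmata

We first prove a general tail bound, from which Theorems 2 and 6 follow. We then turn to the two lower bounds. By scaling, we take $\sigma=1$ in all proofs.

**Theorem 11.** *Run (3) on independent pairs $(Y_t,\widetilde Y_t)$, and write $X_t=\widetilde Y_t$ and $E_t=Y_t-\widetilde Y_t$. Fix $R,\lambda>0$, $\zeta_0\ge0$ and $\mu\ge1$. For a unit vector $v$, put $\zeta=|\langle v,X_t\rangle|$ and*
$$A_t(v)=\begin{cases}|\langle P_{X_t}v,E_t\rangle|+\dfrac{\delta\zeta}2-\dfrac{R\zeta^2}{2\|X_t\|^2},&\zeta>\zeta_0,\\[2mm] -\infty,&\zeta\le\zeta_0,\end{cases}
\qquad B_t(v)=|\langle v,E_t\rangle|+3\zeta_0-\eta\zeta .$$
*Suppose $\mathbb E\big[e^{\lambda A_t(v)}+e^{\lambda B_t(v)}\big]\le\mu$ for all $t$ and all unit $v$. Then for each $t\in[N]$,*
$$\mathbb P\Big(\sup_{w\in W_\eta}\|u_t\|>4R\Big)\le5^m\mu^Ne^{-\lambda R}.$$

*Proof.* Let $H_t(v)=\sup_{w\in W_\eta}\langle v,u_t\rangle$. This function is finite and positively homogeneous, and it depends only on the first $t$ pairs. It is semialgebraic in those pairs and in $v$, hence measurable. For unit $v$, put $F_t(v)=(H_t(v)-R)_+$.

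Step $t$ of (3) is a step of (1) applied to the state $u_{t-1}+w_tE_t$. If $\zeta>\zeta_0$, Lemma 1 and $|w_t|\le1$ therefore give
$$H_t(v)\le\max\Big\{H_{t-1}(P_{X_t}v)+|\langle P_{X_t}v,E_t\rangle|+\frac{\delta\zeta}2,\ \ H_{t-1}(v)+B_t(v)\Big\}.$$
Write $P_{X_t}v=rv'$ with $r\in[0,1]$ and $v'$ a unit vector, taking $v'=v$ if $r=0$. Since $r^2=1-\zeta^2/\|X_t\|^2$, we have $1-r\ge\zeta^2/(2\|X_t\|^2)$. Consequently
$$H_{t-1}(P_{X_t}v)-R=r\big(H_{t-1}(v')-R\big)-R(1-r)\le F_{t-1}(v')-\frac{R\zeta^2}{2\|X_t\|^2}.$$
If $\zeta\le\zeta_0$, then $|w_t-q_t|\zeta\le2\zeta\le3\zeta_0-\eta\zeta$, so $H_t(v)\le H_{t-1}(v)+B_t(v)$. In this case set $v'=v$. In both cases,
$$F_t(v)\le\max\big\{0,\ F_{t-1}(v')+A_t(v),\ F_{t-1}(v)+B_t(v)\big\}. \tag{6}$$

We claim that
$$\mathbb P\big(F_t(v)>a\big)\le\mu^te^{-\lambda a}\qquad\text{for all }a\in\mathbb R\text{ and all unit }v. \tag{7}$$
This is trivial for $a<0$, and it holds for $t=0$ because $F_0=0$. Let $a\ge0$ and assume (7) for $t-1$. The quantities $v'$, $A_t(v)$ and $B_t(v)$ are functions of the $t$-th pair, which is independent of the random function $F_{t-1}$. Conditioning on that pair and using (6), we get
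$$\mathbb P\big(F_t(v)>a\big)\le\mu^{t-1}\,\mathbb E\big[e^{-\lambda(a-A_t(v))}+e^{-\lambda(a-B_t(v))}\big]\le\mu^te^{-\lambda a}.$$
This proves (7). If $\sup_w\|u_t\|>4R$, Lemma 8 gives some $v\in\mathcal V$ with $F_t(v)>R$. A union bound finishes the proof. ∎

The next statement covers Gaussian columns. It also covers columns of norm at most $\sigma\sqrt m$ whose one-dimensional marginals have densities $O(1/\sigma)$.

**Corollary 12.** *Suppose the columns $X_t$ are independent and that, for some $K\ge1$,*
$$\mathbb E\Big[e^{\|X_t\|^2/(4\sigma^2m)}\mathbf 1_{|\langle X_t,v\rangle|\le\sigma r}\Big]\le Kr \tag{8}$$
*for all $t$, all unit $v$ and all $r>0$. Then for $s\ge16K\kappa$ and $t\in[N]$, the iteration (1) satisfies*
$$\mathbb P\Big(\sup_{w\in W_\eta}\|u_t\|>4\sigma\delta ms\Big)\le e^{-ms^2/8}.$$

*Proof.* Apply Theorem 11 with $E_t=0$, $\zeta_0=0$, $R=\delta ms$ and $\lambda=s/(2\delta)$. With $\nu=\|X_t\|^2/m$, on the event $\zeta>0$ we have
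$$\lambda A_t(v)=\frac{s\zeta}4-\frac{s^2\zeta^2}{4\nu}\le\frac\nu4-\frac{s\zeta}4,$$
because $(s\zeta-\nu)^2\ge0$. By (8),
$$\mathbb Ee^{\lambda A_t(v)}\le\int_0^\infty\frac s4e^{-sr/4}\,\mathbb E\big[e^{\nu/4}\mathbf 1_{\zeta\le r}\big]\,dr\le\frac{4K}s .$$
Condition (8) also gives $\mathbb P(\zeta\le1/(2K))\le1/2$. Hence
$$\mathbb Ee^{\lambda B_t(v)}\le\frac12+\frac12e^{-s\eta/(4K\delta)}\le1-\frac14\min\Big\{1,\frac{s\eta}{4K\delta}\Big\}.$$

If $s\ge16K\max\{1,\sqrt{\delta/\eta}\}$, these two bounds sum to at most $1$, and we take $\mu=1$. Otherwise $s\ge16K(N/m)^{1/3}$. We then take $\mu=1+4K/s$, so that $\mu^N\le e^{4KN/s}\le e^{ms^2/4}$. In both cases $\lambda R=ms^2/2$ and $5^m\le e^{ms^2/8}$, and the claim follows. ∎

*Proof of Theorem 6.* Apply Theorem 11 with $\lambda=1/\eta$, $\zeta_0=\eta\gamma^2/48$ and $R=ms$. Here $s=C'/\eta$, and $C'\ge3$ will depend only on $\gamma$.

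The first probabilistic hypothesis gives $\mathbb Ee^{-2\zeta}\le1-\gamma(1-e^{-2\gamma})\le1-\gamma^2/2$. By the Cauchy–Schwarz inequality,
$$\mathbb Ee^{\lambda B_t(v)}\le e^{\gamma^2/16}\big(e^{\gamma^2/4}e^{-\gamma^2/2}\big)^{1/2}=e^{-\gamma^2/16}\le1-\frac{\gamma^2}{32}.$$

When $\zeta>\zeta_0$, put $\omega=\zeta\sqrt m/\|X_t\|\ge\zeta$. Since $\|E_t\|\le2\sqrt m$, we have $|\langle P_{X_t}v,E_t\rangle|\le|\langle v,E_t\rangle|+2\omega$. Also $\delta\zeta/2\le\omega$. Provided $s\zeta_0\ge12$, it follows that
$$A_t(v)\le|\langle v,E_t\rangle|+3\omega-\frac{s\omega^2}2\le|\langle v,E_t\rangle|-\frac{s\zeta_0^2}4 .$$
Thus $\mathbb Ee^{\lambda A_t(v)}\le2\exp(-s\zeta_0^2/(4\eta))$.

Both $s\zeta_0$ and $s\zeta_0^2/\eta$ equal $C'$ times a positive function of $\gamma$. For $C'$ large, the proviso holds and the last bound is at most $\gamma^2/32$. We may then take $\mu=1$, and the failure probability is at most $5^me^{-C'm/\eta^2}\le e^{-m/\eta^2}$. ∎

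To deal with a quantizer that knows the future columns, we show that the adversary (5) defeats all words at once.

**Lemma 13.** *There is a universal $C_1\ge1$ with the following property. Let $m\ge3$, $s\ge1$ and $n\ge C_1ms^3$, and let $x_1,\dots,x_n$ be independent $\mathcal N(0,I_m)$ vectors. With probability at least $1-e^{-ms^2}$, the recursion (5) started at $U_0=0$ satisfies $\|U_n\|>\delta ms$ for every $p\in\mathcal A^n$.*

*Proof.* For $a>0$, let $G_a(y)=\sum_{p\in\mathcal A}e^{-aD(y,p)}$. We use Lemma 10 and the inequalities $e^{-b}\le b^{-5/4}$ and $e^{-b}\le b^{-1/4}$, valid for $b>0$. For $y\in \mathcal I$,
$$G_a(y)\le Ca^{-5/4}\sum_{j\ge0}\big|j-\tfrac12\big|^{-5/2}\le Ca^{-5/4}.$$
Outside $\mathcal I$ we have $G_a\ge1$, and
$$\int_{\mathbb R\setminus \mathcal I}\big(G_a(y)-1\big)\,dy\le\sum_{j\ge1}e^{-aj^2}\frac{\delta}{aj}\le C\delta a^{-5/4}.$$

Put $R=\delta ms$ and fix $u$ with $\|u\|\le R$. For $x\sim\mathcal N(0,I_m)$, set $y=\langle x,u\rangle/\|x\|^2$, $\nu=\|x\|^2/m$ and $\psi(\nu)=\mathbb P(y\in \mathcal I\mid\nu)$. Given $\nu$, the variable $y$ has the law of $\|u\|\xi/\sqrt{m\nu}$, where $\xi$ has density proportional to $(1-\xi^2)^{(m-3)/2}$ on $[-1,1]$. Hence $\psi$ is nondecreasing.

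If $u\ne0$, the conditional density of $y$ is even and nonincreasing in $|y|$, so outside $\mathcal I$ it is at most $2\psi(\nu)/\delta$. For any $\lambda>0$ we obtain
$$\mathbb E\big[G_{\lambda\nu}(y)\mid\nu\big]\le1-\psi(\nu)+C\psi(\nu)(\lambda\nu)^{-5/4}. \tag{9}$$
This also holds for $u=0$, where $\psi=1$.

Since $\psi$ is nondecreasing, Chebyshev's association inequality gives $\mathbb E[\psi(\nu)\nu^{-5/4}]\le\mathbb E\psi(\nu)\,\mathbb E\nu^{-5/4}$. Moreover,
$$\mathbb E\nu^{-5/4}=\Big(\frac m2\Big)^{5/4}\frac{\Gamma(m/2-5/4)}{\Gamma(m/2)}$$
is bounded over $m\ge3$. So for a sufficiently large universal $\lambda$, we have $\mathbb EG_{\lambda\nu}(y)\le1-\frac12\mathbb P(y\in \mathcal I)$.

For $u\neq0$, the event $y\in \mathcal I$ occurs if the component of $x$ along $u$ has size at most $1/(16s)$ and the orthogonal component has squared norm at least $m/4$. These two events are independent, with probabilities at least $c/s$ and $c$. Therefore, for a universal $c_1\in(0,1/2]$,
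$$\mathbb EG_{\lambda\nu}(y)\le1-c_1/s\qquad\text{whenever }\|u\|\le R. \tag{10}$$

Now define
$$Z_t=\sum_{p\in\mathcal A^t}\exp\Big(-\frac{\lambda\|U_t(p)\|^2}{\delta^2m}\Big)\mathbf 1_{\|U_t(p)\|\le R},\qquad Z_0=1 .$$
For each fixed word, $U_{t-1}$ is independent of $x_t$. By Lemma 10, $\|U_t\|\le R$ implies $\|U_{t-1}\|\le R$. Summing over the last letter and applying (10) gives $\mathbb EZ_t\le(1-c_1/s)\mathbb EZ_{t-1}$.

If some word has $\|U_n\|\le R$, then $Z_n\ge e^{-\lambda ms^2}$. By Markov's inequality this has probability at most $\exp(\lambda ms^2-c_1n/s)$. Take $C_1=(\lambda+1)/c_1$. ∎

*Proof of Theorem 3.* Let $c_*=(24C_1)^{-1/2}$ and $s=c_*\kappa$. We will choose $n\le N$ and let $J$ be the set of the last $n$ indices. Given a sequential quantizer, set $w_t=0$ for $t\notin J$. This fixes the letters $q_t$ for $t\notin J$, and with them the vector $a=-\sum_{t\notin J}q_tX_t$. Then
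$$Xw-Xq=a+X_J(w_J-q_J).$$
The events used below depend only on $X_J$, so they serve all sequential quantizers at once.

*Case $s\ge1$.* Let $R=\delta ms$ and $n=\lceil C_1ms^3\rceil$. Then $ms^2\le n\le2C_1ms^3\le N$. Outside an event of probability $2e^{-ms^2/2}$, the columns $x_1,\dots,x_n$ of $X_J$ satisfy the conclusion of Lemma 13, and $\|X_J\|_{\rm op}\le3\sqrt n$ by Lemma 9.

Start (5) at $U_0=a$ if $\|a\|\ge R/2$, and at $U_0=0$ otherwise. At step $t$, put $\widetilde w_t=f(y_t)$, present the weight $(1-\eta)\widetilde w_t$ to the quantizer, and let $p_t$ be its answer. Since the quantizer is sequential, this defines a vector $w\in W_\eta$ with $q_J(w)=p$. For this $w$,
$$Xw-Xq=(a-U_0+U_n)-\eta X_J\widetilde w .$$
The first term has norm at least $R/2$. This follows from Lemma 10 if $\|a\|\ge R/2$, and from Lemma 13 otherwise.

Since $\kappa>1$, the definition of $\kappa$ gives $\eta\kappa^2\le\delta$, so $\eta s^2\le c_*^2\delta$. Hence
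$$\eta\|X_J\widetilde w\|\le3\eta n\le6C_1\eta ms^3\le6C_1c_*^2\,\delta ms=R/4 .$$
The error is therefore at least $R/4=c_*\delta m\kappa/4$.

*Case $s<1$.* Now $\kappa<1/c_*$, so it suffices to prove a bound $c\delta m$ with probability $1-e^{-cm}$. Let $n=\lfloor m/2\rfloor$. By Lemma 9, the smallest singular value of $X_J$ is at least $\sqrt m/6$ with probability at least $1-e^{-m/200}$.

Write the projection of $a$ onto the range of $X_J$ as $X_Jb$. Every closed interval of length $1\ge\delta/2$ contains a point at distance at least $\delta/4$ from $\mathcal A$. For $t\in J$ we may thus choose $w_t\in[-\frac12,\frac12]$ with $\operatorname{dist}(b_t+w_t,\mathcal A)\ge\delta/4$. Then $w\in W_\eta$, and whatever letters are returned,
$$\|Xw-Xq\|\ge\|X_J(b+w_J-q_J)\|\ge\frac{\sqrt m}6\cdot\frac{\delta\sqrt n}4\ge c\,\delta m .\qquad∎$$

**Remark 14.** OPTQ is often run with the columns sorted by norm. If $N\le e^{cm}$, Theorem 3 holds with probability $1-Ce^{-cm}$ for any fixed rule that orders the columns using only their norms. To see this, condition on the norms, all of which satisfy $\|X_t\|^2/m\in[1/4,4]$ with that probability. The directions remain independent and uniform. Inequality (9) then gives (10) directly, because $\psi(1/4)\gtrsim1/s$. Also, $X_J$ has the law of a Gaussian matrix whose columns are rescaled by factors that lie in $[1/4,4]$ with probability $1-Ce^{-cm}$. So the singular value bounds change only by constants.

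It remains to treat the trained neuron. We show that its error drifts away from a distant point on the line spanned by $v$.

**Lemma 15.** *There are universal constants $\theta,\beta,c_2\in(0,1)$ and $m_1$ with the following property. Let $\mathcal A=\{-1,0,1\}$, $m\ge m_1$ and $\tau\in(0,1]$, and let $v$ be a unit vector. Put*
$$L=\theta m/\tau,\qquad V(u)=\|u\|^2+2L\langle u,v\rangle .$$
*Let $u^+$ be obtained from a fixed $u$ by one step of (1), with column $x\sim\mathcal N(0,I_m)$ and weight $w=\operatorname{clip}(\langle x,v\rangle/\tau)$. If $\|u\|\le\beta L$, then $\mathbb EV(u^+)-V(u)\ge c_2\tau m$.*

*Proof.* We choose the constants at the end, subject to $\beta\le\theta/128$ and $m_1\ge16/\theta^2$. Write $x=zv+x'$ and $u=bv+u'$ with $x',u'\perp v$. Put $\ell=\|u'\|$, $h=\langle x',u'\rangle$ and $d=w-q$. Then $z$ is independent of $x'$, $h\sim\mathcal N(0,\ell^2)$, $|d|\le2$, and $|b|,\ell\le\beta L$. The increment of $V$ is
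$$\Delta=2Ldz+2d(bz+h)+d^2\|x\|^2 .$$

*Unclipped weights.* If $|z|\le\tau$, then $\Delta\ge d^2\|x'\|^2-8L\tau-4|h|$. Moreover $|d|\ge1/4$ when $\tau/4\le|z|\le3\tau/4$. Hence
$$\mathbb E\big[\Delta\mathbf 1_{|z|\le\tau}\big]\ge c\tau m-C(L\tau^2+\tau\ell). \tag{11}$$

*Clipped weights.* Replacing $x$ by $-x$ leaves $u^+$ unchanged almost surely, so the events $z>\tau$ and $z<-\tau$ contribute equally. Suppose $z>\tau$, so that $w=1$. Put
$$a=-2h-\|x'\|^2,\qquad\phi=a-2bz-z^2 .$$
The algorithm chooses $d\in\{0,1,2\}$ to minimize
$$2d(bz+h)+d^2\|x\|^2=-d\phi+(d^2-d)\|x\|^2 .$$
In particular $d\ge1$ whenever $\phi>0$. Since $|b|\le L/2$,
$$\Delta\ge d(2Lz-\phi)\ge d(Lz-a)\ge(Lz-a)_+\mathbf 1_{\phi>0}-2(a-Lz)_+ . \tag{12}$$
Integrating in $z$ and using $a\le2|h|$, we find
$$\mathbb E\big[2(a-Lz)_+\mathbf 1_{z>\tau}\big]\le\mathbb E[a_+^2]/L\le4\ell^2/L . \tag{13}$$

We next bound the positive term in (12) from below when $\ell\ge\theta m$. Write $h=-\ell g$ and $\|x'\|^2=g^2+\chi$, where $g$ is standard normal and $\chi$ is an independent $\chi^2_{m-2}$ variable. The event
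$$\mathcal G=\{2/\theta\le g\le4/\theta,\ \chi\le2m\}$$
has probability at least some $p_\theta>0$ that depends only on $\theta$. On $\mathcal G$ we have $\|x'\|^2\le3m\le3\ell/\theta$, so $\ell\le a\le8\ell/\theta$.

Let $z_0=\ell/(4\beta L)\le1/4$. The event $z\in[z_0/2,z_0]$ is independent of $\mathcal G$ and has probability at least $z_0/6$. When both events occur,
$$z\ge\frac{\tau}{8\beta}>\tau,\qquad \phi\ge\ell-\frac\ell2-\frac1{16}>0,\qquad Lz-a\ge\frac{\ell}{8\beta}-\frac{8\ell}\theta\ge\frac{\ell}{16\beta}.$$
The positive term in (12) therefore contributes at least $p_\theta\ell^2/(384\beta^2L)$.

*Choice of constants.* Combine this with (11), (13) and $2\tau\ell\le L\tau^2+\ell^2/L$. For constants $c_0\le1\le C_0$ that do not depend on $\theta$ or $\beta$,
$$\mathbb E\Delta\ge c_0\tau m-C_0\Big(L\tau^2+\frac{\ell^2}L\Big)+\frac{p_\theta}{384\beta^2}\cdot\frac{\ell^2}L\,\mathbf 1_{\ell\ge\theta m}.$$
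Here $L\tau^2=\theta\tau m$, and $\ell^2/L\le\theta\tau m$ if $\ell<\theta m$. Take $\theta=c_0/(4C_0)$, and then take $\beta\le\theta/128$ so small that $p_\theta\ge384C_0\beta^2$. In both ranges of $\ell$ we get $\mathbb E\Delta\ge c_0\tau m/2$. ∎

*Proof of Theorem 5.* Put $k=(N/m)^{1/3}$ and $\tau_0=\beta\theta/128$. Then $\tau=\tau_0/k$, and in Lemma 15 we have $\beta L=128mk$. Theorem 2 with $\eta=0$ applies to the weights (4), because it is uniform in $w$. For every $t\le N$, its tail bound gives
$$\mathbb P\big(\|u_t\|>\beta L\big)\le e^{-128mk^2},\qquad \mathbb E\|u_t\|^4\le C(mk)^4. \tag{14}$$

Each $w_t$ depends only on $X_t$, so $u_{t-1}$ is independent of $X_t$. On the event $\|u_{t-1}\|\le\beta L$ we use Lemma 15. Off this event we use
$$V(u_t)-V(u_{t-1})\ge-4|\langle X_t,u_{t-1}+Lv\rangle|,$$
whose conditional mean is at least $-4(\|u_{t-1}\|+L)$. By (14) and the Cauchy–Schwarz inequality,
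$$\mathbb E\big[V(u_t)-V(u_{t-1})\big]\ge c_2\tau m\big(1-e^{-128mk^2}\big)-Cmk\,e^{-64mk^2}\ge\frac{c_2\tau m}2 .$$
The last step holds for all $k\ge1$ once $m$ exceeds a universal constant $m_0\ge m_1$.

Summing over the $N=mk^3$ steps gives $\mathbb EV(u_N)\ge c(mk)^2$. Put $S=\|u_N\|/(mk)$. Since $V(u)\le\|u\|^2+2L\|u\|$, we have $\mathbb E[S^2+CS]\ge c$, and hence $\mathbb ES^2\ge c$ for a smaller constant. By (14), $\mathbb ES^4\le C$. The Paley–Zygmund inequality now gives $\mathbb P(S\ge c)\ge c$. As $mk=m^{2/3}N^{1/3}$, this is the claim. ∎
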